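# A Short Proof of the Linear Bound for Two-Variable Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenbrand and Laue proved that an integer program with two variables, $m$ constraints and $\varphi$-bit coefficients is solvable in $O(m+\varphi)$ arithmetic operations, rounding included, on rationals of size $O(\varphi)$. We give a short proof of their theorem. One continued fraction expansion supplies $O(\varphi)$ additional inequalities, and an ordinary linear program with these inequalities confines the integer optimum to a constant number of lines. The only algorithmic result used without proof, apart from Euclid's, is linear-time linear programming in the plane.

## 1 Introduction

A *two-variable integer program* is a problem
$$\max\{c^tz \mid Az\leqslant b,\ z\in\mathbb Z^2\},\tag{1}$$
where $A\in\mathbb Z^{m\times2}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^2$ have entries of at most $\varphi$ bits. The problem has a geometric side and a number-theoretic side. Without integrality it is a planar linear program, which takes $O(m)$ operations. With a single constraint it already expresses the greatest common divisor, for which Euclid's algorithm takes $O(\varphi)$ operations.

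Eisenbrand and Laue [5,6] showed that the sum of these two costs suffices for (1). We obtain their bound by calling the two classical algorithms a constant number of times, without interleaving them. The whole method consists of at most seven planar linear programs, three runs of the Euclidean algorithm, and the inspection of 32 lines.

### Related Work

Polynomial algorithms for (1) go back to Scarf [11] and, in any fixed dimension, to Lenstra [9]. The table lists some of the steps that led to the linear bound. A fuller history is in [5].

| Algorithm | Arithmetic operations |
|---|---|
| Feit [7] | $O(m\log m+m\varphi)$ |
| Kanamaru, Nishizeki and Asano [8] | $O(m\log m+\varphi)$ |
| Eisenbrand and Rote [4] | $O(m+\varphi\log m)$ |
| Eisenbrand and Laue [5,6], reproved here | $O(m+\varphi)$ |

The approach of Eisenbrand and Laue is the only earlier route to the linear bound that we know of. Gallato [13] gives an exposition. The more recent cutting plane method of Basu, Conforti, Di Summa and Jiang [1] has a bound of $O(m\varphi^2)$ iterations.

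The proof in [5] cuts the feasible polygon into four pieces. Two of them are passed to an algorithm from [4]. On the other two, a purpose-built prune-and-search procedure looks for a truncation of constant lattice width. This search relies on the flatness theorem, on a description of shortest vectors by best approximations [3], and on binary searches among convergents. It may end with a call to an integer programming algorithm for a constant number of constraints.

Our proof has one type of piece and needs neither this search nor any of these auxiliary results. Prune-and-search remains only inside the standard linear programming routine, which [5] also calls to construct its partition.

We do keep several earlier ideas. Branching on a few parallel lattice lines, and finding a lattice point by rounding in a short basis, come from Lenstra [9]. Sliding the objective line until the part cut off has constant lattice width is the strategy of Eisenbrand and Rote [4]. The link between convergents and short vectors is classical, and [3] gives the form used in [5]. From Eisenbrand and Laue [5] we take the cut through a leftmost and a rightmost point, and the insight that one continued fraction serves all truncations of a piece.

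As in [5], we count *arithmetic operations* at unit cost. These are $+,-,\times,/$, comparisons, and the rounding $\lfloor\cdot\rfloor$ that the Euclidean algorithm requires. The *size* of a rational is the number of bits in its numerator and denominator. A *polygon* is a bounded intersection of finitely many closed half-planes, and may be empty, a point or a segment. Points are written $(x,y)$, and *leftmost* means that $x$ is minimal. Section 2.1 reduces (1), including the unbounded case, to the following problem.

**Problem 1.** Given a polygon $P$ by $O(m)$ constraints of size $O(\varphi)$, find a leftmost point of $P\cap\mathbb Z^2$ or report that there is none.

The step that we believe to be new is the following. The width of an $X\times Y$ rectangle in a fixed direction is a linear function of $(X,Y)$. Hence the rectangles that are wide in all directions produced by the Euclidean algorithm correspond to the points of a *convex* region $K$ with $O(\varphi)$ constraints. In suitable coordinates, the place to truncate a piece $Q$ of the polygon is the leftmost point of $Q\cap K$. One linear program finds it.

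## 2 Preliminaries

This section contains the routine reduction to Problem 1 and the facts about lattices that the algorithm needs.

### 2.1 Linear Programming and the Reduction to Problem 1

**Proposition 1 (Megiddo [10], Dyer [2]).** *Consider a linear program with two variables, $n$ constraints and rational coefficients of size $O(\varphi)$. There is a deterministic algorithm that finds an optimal point, or detects infeasibility or unboundedness, with $O(n)$ arithmetic operations on rationals of size $O(\varphi)$.*

We first make (1) bounded by a textbook argument, cf. [12, Sect. 17.1]. Let $P_0=\{z\in\mathbb R^2\mid Az\leqslant b\}$, and let $\Delta$ be the maximum of $1$ and the absolute values of the entries of $A$ and $b$. Given an integer point $z\in P_0$, intersect $P_0$ with a closed quadrant containing $z$. The vertices of the intersection have $\ell_\infty$-norm at most $2\Delta^2$, by Cramer's rule. Its extreme rays are parallel to constraint lines, so its recession cone is generated by two integer vectors $r_1,r_2$, possibly zero, of norm at most $\Delta$. Write $z=p+\lambda_1r_1+\lambda_2r_2$, with $p$ a convex combination of vertices and $\lambda_1,\lambda_2\geqslant0$. Then
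$$z'=z-\lfloor\lambda_1\rfloor r_1-\lfloor\lambda_2\rfloor r_2$$
is an integer point of $P_0$ of norm at most $2\Delta^2+2\Delta\leqslant4\Delta^2$.

So the four constraints $\|z\|_\infty\leqslant4\Delta^2$ preserve integer feasibility, and we add them. One linear program tells us whether $c^tz$ is bounded above on $P_0$. If it is, then $c^tr_i\leqslant0$ and $c^tz'\geqslant c^tz$, so the optimal value is preserved too. If it is not, some integer vector $r$ has $Ar\leqslant0$ and $c^tr>0$, so (1) is unbounded whenever it is feasible. In both cases it suffices to solve the bounded problem.

Next we normalize the objective. If $c=0$, any feasible point is optimal, in particular a leftmost one. Otherwise the extended Euclidean algorithm gives $g=\gcd(c_1,c_2)=\alpha c_1+\beta c_2>0$ in $O(\varphi)$ operations, with integers $\alpha,\beta$ of size $O(\varphi)$. The substitution
$$z=\begin{pmatrix}-\alpha&-c_2/g\\-\beta&c_1/g\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}$$
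has determinant $-1$ and turns $c^tz$ into $-gx$. We have arrived at Problem 1.

### 2.2 The Euclidean Algorithm on a Lattice

For a rational number $s$, let
$$\Lambda_s=\{(x,\;y-sx)\mid x,y\in\mathbb Z\}.$$
Two vectors form a *basis* of $\Lambda_s$ if their integer combinations are exactly the points of $\Lambda_s$. The next lemma is the continued fraction expansion of $s$ in vector form.

**Lemma 1.** *Let $s$ have size $O(\varphi)$. With $O(\varphi)$ operations on rationals of size $O(\varphi)$ one can compute vectors $v_j=(q_j,(-1)^jd_j)$ for $j=0,\dots,k$, where $1\leqslant k=O(\varphi)$, such that*

*(a) $0=q_0\leqslant q_1\leqslant\dots\leqslant q_k$ and $1=d_0>d_1>\dots>d_k=0$;*

*(b) for $1\leqslant j\leqslant k$, the pair $v_{j-1},v_j$ is a basis of $\Lambda_s$ with determinant $\pm1$, and $q_jd_{j-1}\leqslant1$.*

*Proof.* Start with the basis $v_0=(0,1)$, $v_1=(1,\lfloor s\rfloor-s)$. As long as $d_j>0$, put
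$$v_{j+1}=v_{j-1}+\lfloor d_{j-1}/d_j\rfloor\,v_j .$$
Then $d_{j+1}\in[0,d_j)$ is the remainder of $d_{j-1}$ modulo $d_j$. The multiplier is at least $1$, so $q_{j+1}\geqslant q_j$. Each step turns a basis into a basis and preserves the absolute value of the determinant. Hence
$$q_jd_{j-1}+q_{j-1}d_j=|\det(v_{j-1},v_j)|=1,$$
which gives (b).

Let $D$ be the denominator of $s$. Every $d_j$ is a multiple of $1/D$ in $[0,1]$, and $d_{j-1}\geqslant d_j+d_{j+1}>2d_{j+1}$. So the process reaches $d_k=0$ with $k=O(\varphi)$. Finally, for $j\geqslant1$ the integer $q_j$ is at most $1/d_{j-1}\leqslant D$. ∎

### 2.3 Flatness for Rectangles

Fix a translated lattice $\Gamma=t+\Lambda_s$, where $s\in\mathbb Q$ and $t\in\mathbb Q^2$ have size $O(\varphi)$. With the numbers from Lemma 1, define
$$K=\{(x,y)\in\mathbb R^2\mid d_jx+q_jy\geqslant8\ \text{ for } j=0,\dots,k\}.\tag{2}$$
The constraints $j=0$ and $j=k$ show that both coordinates are positive on $K$. The next two lemmas say that points in $K$ give rectangles that meet $\Gamma$, and points outside $K$ give rectangles that are easy to search.

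**Lemma 2.** *If $(X,Y)\in K$, then every closed axis-parallel rectangle of width $X/2$ and height $Y/2$ contains a point of $\Gamma$.*

*Proof.* Since $q_0=0$ and $q_kY\geqslant8$, there is an index $j\geqslant1$ with $q_{j-1}Y<4\leqslant q_jY$. Constraint $j-1$ of (2) then gives $d_{j-1}X>4$. By Lemma 1,
$$q_{j-1}\leqslant q_j\leqslant\frac1{d_{j-1}}<\frac X4\qquad\text{and}\qquad d_j<d_{j-1}\leqslant\frac1{q_j}\leqslant\frac Y4 .$$
Write the center of the rectangle as $t+\lambda v_{j-1}+\mu v_j$, and round $\lambda$ and $\mu$ to nearest integers. The result is a point of $\Gamma$. It differs from the center by at most $(q_{j-1}+q_j)/2\leqslant X/4$ horizontally and $(d_{j-1}+d_j)/2\leqslant Y/4$ vertically. ∎

**Lemma 3.** *Let $X,H\geqslant0$ with $(X/2,H/2)\notin K$, and let $R\subseteq[0,X]\times[0,H]$ be a polygon given by $n$ constraints. Suppose that $X$, $H$ and the constraints have size $O(\varphi)$. Then $O(n+\varphi)$ operations on rationals of size $O(\varphi)$ suffice to find a leftmost point of $R\cap\Gamma$ or to show that there is none.*

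*Proof.* Scan (2) for a constraint violated by $(X/2,H/2)$, that is, for an index $j$ with $d_jX+q_jH<16$. Let $w$ be a neighbor of $v_j$ in the sequence $v_0,\dots,v_k$. Every point of the plane has a unique representation
$$(x,y)=t+\lambda v_j+\mu w,$$
and it belongs to $\Gamma$ exactly when $\lambda,\mu\in\mathbb Z$. Since $\det(v_j,w)=\pm1$, we have $\mu=\pm\det(v_j,(x,y)-t)$. This is an affine function in which $x$ and $y$ have coefficients $\pm d_j$ and $\pm q_j$. On $[0,X]\times[0,H]$ it therefore ranges over an interval of length $d_jX+q_jH<16$, which we read off from the four corners.

At most 16 integers $\mu$ lie in this interval. For each of them, the constraints of $R$ restrict $\lambda$ to a bounded, possibly empty, interval, which takes $O(n)$ operations to compute. As $q_j\geqslant0$, the smallest integer $\lambda$ in it, if there is one, gives a leftmost point of $R\cap\Gamma$ on that line. Return the leftmost of these candidates. Every number involved arises from the data, $v_j$ and $w$ by a formula of constant length, so it has size $O(\varphi)$. ∎

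## 3 Halving the Polygon

Let $P$ be the polygon of Problem 1. Two linear programs either show that $P$ is empty or give a leftmost point $(x_0,y_0)$ and a rightmost point $(x_1,y_1)$ of $P$. Put $N=x_1-x_0$. Let $s=(y_1-y_0)/N$ if $N>0$, and $s=0$ otherwise. Apply the affine map
$$(x,y)\mapsto\bigl(x-x_0,\ y-y_0-s(x-x_0)\bigr).$$
It preserves the left-to-right order of points and sends $\mathbb Z^2$ to a translate of $\Lambda_s$. The image of $P$ lies in the strip $0\leqslant x\leqslant N$ and contains the segment $[0,N]\times\{0\}$.

Cut this image along the $x$-axis into two closed halves. Reflect the lower half in the $x$-axis, together with its copy of the lattice. The reflection turns $\Lambda_s$ into $\Lambda_{-s}$. Each half is now an instance of the following problem, and the better of the two answers, mapped back, solves Problem 1.

**Problem 2.** Given $\Gamma=t+\Lambda_s$, a number $N\geqslant0$, and a polygon $Q$ with $O(m)$ constraints such that
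$$[0,N]\times\{0\}\ \subseteq\ Q\ \subseteq\ [0,N]\times[0,\infty),\tag{3}$$
where all numbers are rationals of size $O(\varphi)$, find a leftmost point of $Q\cap\Gamma$ or report that there is none.

## 4 A Linear Programming Algorithm

The algorithm for Problem 2 has four steps.

1. Compute the constraints (2) of $K$ by Lemma 1.
2. Solve the linear program
$$X=\min\{x\mid(x,y)\in Q\cap K\}.\tag{4}$$
If it is infeasible, put $X=N$.
3. Let $R=\{(x,y)\in Q\mid x\leqslant X\}$, and solve the linear program $H=\max\{y\mid(x,y)\in R\}$.
4. Use Lemma 3 to return a leftmost point of $R\cap\Gamma$ or to report that there is none.

### Analysis

By (3) we have $0\leqslant X\leqslant N$ and
$$[0,X]\times\{0\}\ \subseteq\ R\ \subseteq\ [0,X]\times[0,H].$$
It remains to see that $R$ is large enough to contain the answer and small enough for Lemma 3.

**Lemma 4.** *(a) Either $R=Q$, or $R$ contains a point of $\Gamma$.*

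*(b) The point $(X/2,H/2)$ is not in $K$.*

*Proof.* (a) If (4) is infeasible, then $R=Q$. Otherwise let $(X,Y)\in Q\cap K$ be an optimal point. The polygon $R$ contains the triangle with vertices $(0,0)$, $(X,0)$ and $(X,Y)$. This triangle contains the rectangle $[X/2,X]\times[0,Y/2]$, which meets $\Gamma$ by Lemma 2.

(b) Let $(u,H)$ be a highest point of $R$. Since $0\leqslant u\leqslant X$, the point $(X-u,0)$ is also in $R$, and so is their midpoint $(X/2,H/2)$. Suppose that this midpoint is in $K$. Then it is feasible for (4), so $X\leqslant X/2$. But points of $K$ have positive coordinates, so $X/2>0$. This is a contradiction. ∎

By (b), Lemma 3 applies in Step 4. All points of $Q\setminus R$ lie strictly to the right of $R$, so by (a) the answer for $R$ is also the answer for $Q$. The algorithm is therefore correct. Nothing in the argument requires $Q$ to have interior points.

Step 1 takes $O(\varphi)$ operations. The linear programs in Steps 2 and 3 have two variables and $O(m+\varphi)$ constraints, so they take $O(m+\varphi)$ operations by Proposition 1. The same bound holds for Step 4 and for the reductions in Sections 2.1 and 3. The whole computation has a constant number of stages. Each stage, given numbers of size $O(\varphi)$, works with and returns numbers of size $O(\varphi)$. This proves the theorem.

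**Theorem 1 (Eisenbrand and Laue [5, Theorem 2]).** *Let $A\in\mathbb Z^{m\times2}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^2$ have entries of size $O(\varphi)$. Using $O(m+\varphi)$ arithmetic operations on rationals of size $O(\varphi)$, a deterministic algorithm finds an optimal solution of $\max\{c^tz\mid Az\leqslant b,\ z\in\mathbb Z^2\}$, or correctly reports that the program is infeasible or that it is unbounded.*
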